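# Random Truncation Can Synchronize Sensors: An Unbounded Age of Information Gap in Power-Constrained Scheduling over Markov Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Power-constrained sensors that share a link are often scheduled in two steps. The bandwidth constraint is first relaxed, which gives each sensor a threshold policy. Whenever too many sensors then ask to transmit, a random subset is served. Tang, Wang, Song and Song stated that on Markov channels the average *Age of Information* (AoI) of this truncated policy is within $O(1/\sqrt N)$ of optimal, where $N$ is the number of sensors. We ask whether truncation can itself synchronize sensors whose channels are independent, and we show that it can. For every constant there is a finite-state channel with positive transition probabilities, a power function, a power budget and a bandwidth fraction for which the truncated policy exceeds the optimal AoI by that factor, in every sufficiently large network of identical sensors. In steady state, every second slot is heavily overloaded. The stated guarantee is therefore false in general. We also prove that the $O(1/\sqrt N)$ bound holds for identical sensors with monotone policies on i.i.d. channels, and that it holds on Markov channels if a refused sensor makes its later requests as though it had been served.

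## I. Introduction

A controller that collects fresh data over fading channels faces two kinds of constraints. Each of its $N$ sensors has an average power budget, and at most $M$ sensors can transmit in a slot. The second constraint couples the sensors and makes direct dynamic programming impractical.

Tang et al. [1] replace the bandwidth constraint by its time average and solve the resulting problem by linear programming (LP). Each sensor then requests a transmission when its AoI reaches a threshold that depends on its channel state. If more than $M$ sensors request, $M$ of them are served at random. Theorem 2 of [1] states that this *truncated policy* is within $O(1/\sqrt N)$ of optimal when $M/N$ is fixed.

Without truncation the sensors are independent, so the number of requests fluctuates by only $O(\sqrt N)$. A refusal, however, shifts the later requests of the refused sensor, and all sensors refused in one slot are shifted together. We ask whether this feedback can lock the network into a lasting pattern of congestion.

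Our contributions are as follows.

- We prove a converse to the threshold structure. On a channel with positive transition probabilities, every vector of thresholds is the unique solution of the relaxed problem for some power function and budget (Lemma 1).
- We construct networks of identical sensors in which truncation breaks the symmetry between even and odd slots. The ratio between the AoI of the truncated policy and the optimal AoI can be made arbitrarily large, and it stays large as $N\to\infty$ (Theorem 1). This disproves [1, Theorem 2]. The channels are designed for the purpose and have very many states.
- We recover the $O(1/\sqrt N)$ bound in two settings: for identical sensors with monotone policies on i.i.d. channels (Theorem 2), and on Markov channels after a small change to the policy (Theorem 3).

Section II discusses related work and Section III gives the model. Section IV constructs the channel, and Section V proves that the network synchronizes. Section VI contains the positive results, and Section VII concludes.

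*Notations:* We write $z^+=\max\{z,0\}$. For a transition matrix $\mathbf P=(p_{q,q'})$ we write $\mathbf Pf(x,q)=\sum_{q'}p_{q,q'}f(x,q')$.

## II. Related Work

The model of [1] extends that of [2] to Markov channels. Similar relaxations have been used for energy harvesting sensors [3] and for the age of synchronization [4]. Large-system optimality has also been studied for maximum-age tie-breaking [5], for threshold policies in a fluid limit [6], and for Whittle's index [7]. Those models differ from ours, and we make no claim about them.

For general restless bandits, Weber and Weiss [8] showed that an index policy can fail to be asymptotically optimal. The closest earlier work is that of Hong et al. [9], who give a restless bandit in which following the relaxed solution with random tie-breaking fails. They also introduce the virtual-state idea that we use in Theorem 3. Later policies attain an $O(1/\sqrt N)$ gap for heterogeneous systems [10], and an $O(1/N)$ gap under further conditions [11].

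These counterexamples do not settle our question. Here the channel is uncontrolled, an action can only reset the age, and an older sensor requests whenever a younger one in the same channel state does. We show that failure occurs despite this structure, that it occurs in the unique steady state, and that the loss is unbounded.

Synchronization of weakly coupled timers is known from routing protocols [12]. Our comparison of the probabilities of entering and leaving a trap follows an idea of Freidlin and Wentzell [13]. The construction in Lemma 1 is a discrete relative of the optimality proof for Root barriers [14].

We use Hoeffding's inequality [15] in the following form. Let $Z$ be a sum of at most $N$ independent indicators, or the number of marked items in a uniform sample without replacement from at most $N$ items. Then

$$\Pr(|Z-\mathbb EZ|>hN)\le 2e^{-2h^2N}.\tag{1}$$

## III. System Model and Problem Formulation

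### A. Network Model

The channel state $q_n(t)$ of sensor $n$ is a stationary ergodic Markov chain with $Q$ states, and different sensors have independent channels. A transmission in state $q$ consumes power $\omega(q)>0$ and always succeeds. Let $u_n(t)\in\{0,1\}$ indicate a transmission. A non-anticipative policy is *feasible* if $\sum_nu_n(t)\le M$ in every slot and the long-run average power of each sensor $n$ is at most $\mathcal E_n$. We put $\theta=M/N<1$.

### B. Age of Information

The AoI starts at $x_n(1)=1$. It satisfies $x_n(t+1)=1$ if $u_n(t)=1$, and $x_n(t+1)=x_n(t)+1$ otherwise. The cost of a policy $\pi$ is

$$J(\pi)=\limsup_{T\to\infty}\frac1{NT}\,\mathbb E_\pi\sum_{t=1}^T\sum_{n=1}^Nx_n(t),$$

and $J^*$ is its infimum over feasible policies.

### C. Problem Formulation

The relaxed problem of [1] is an LP. For each sensor, its variables are the stationary probability $\mu_{x,q}$ of state $(x,q)$ and the probability $y_{x,q}$ of being in that state and transmitting. Ages are limited by a sufficiently large $X_{\max}$. The LP minimizes the average AoI subject to the power budgets and a total transmission rate of at most $M$. We denote its value by $J_R$.

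The solution gives request probabilities $\xi_{x,q}=y_{x,q}/\mu_{x,q}$. As in [1], we set $\xi_{x,q}=1$ instead if $\mu_{x,q}=0$, $\xi_{x-1,q}=1$ or $x\ge X_{\max}$.

**Definition 1.** Under the *truncated policy* $\tilde\pi$, a sensor in state $(x,q)$ requests with probability $\xi_{x,q}$. Let $D(t)$ be the number of requests in slot $t$. If $D(t)\le M$, all are served. Otherwise a uniformly random subset of $M$ requests is served, and the others are *blocked*.

**Problem 1.** Fix the channel, the power function, the budget and $\theta$. Does $J(\tilde\pi)/J^*$ tend to one as $N\to\infty$? If not, is it eventually bounded by a universal constant?

The argument in [1, Appendix C] charges a penalty for each excess request along the trajectory of the *relaxed* policy. It then takes the result as an upper bound on $J(\tilde\pi)$. This step omits the effect of blocking on later values of $D(t)$.

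## IV. Construction at the Sensor Level

### A. Every Threshold Vector Is Optimal

**Lemma 1.** Let $\mathbf P$ have positive entries, and let $\tau_1,\dots,\tau_Q$ be positive integers. Let $r$ be the transmission rate of the single-sensor policy that transmits exactly when $x\ge\tau_q$. Then there are $\omega>0$ and $\mathcal E$ with the following property. For identical sensors, any $\theta\ge r$ and any $X_{\max}\ge\max_q\tau_q$, the LP has a unique solution, and $\xi_{x,q}=\mathbb 1\{x\ge\tau_q\}$.

*Proof:* See Appendix A. ∎

We may therefore choose the channel and the thresholds freely.

### B. The Channel and the Thresholds

Fix an integer $K\ge9$. Throughout, $L$ is an integer that is sufficiently large given $K$, and

$$\varepsilon=L^{-3},\qquad \delta=L^{-17},\qquad \ell=\exp\Big(-\frac{L}{e^4(K+2)}\Big),\qquad \sigma=\frac{101^{-L}}8,\qquad h_0=\frac{\sigma}{L^{5}}.$$

Thus $\sigma\le\ell$, and $\ell$ decays faster than any power of $1/L$. We then choose, in this order, a large even square $G$, a small rational $\zeta>0$ and a large integer $X$. None of these parameters depends on $N$.

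The channel moves through *frames*. Its state $(i,k)$ consists of a frame type $i$ and a position $k$. Frames of types $0,1,2$ have positions $0\le k<6L$, and frames of type $3$ have positions $0\le k<KG$.

Normally the position advances by one in each slot, and a new frame starts after the last position. The new frame has type $3$ with probability $G^{-3/2}$. Otherwise its type is $0$, $1$ or $2$, with probabilities proportional to

$$a_0=a_1=1-2\varepsilon,\qquad a_2=\varepsilon.$$

With probability $\zeta$, the normal step is replaced by a *jump* to a uniformly random state. Hence all entries of $\mathbf P$ are positive. Let $\eta$ be the stationary distribution, and put $\nu=\eta(3,0)$.

The thresholds are as follows.

| Type | Positions $k$ | Threshold | The sensor requests if it |
|---|---|---|---|
| 1, 2 | $0,2,\dots,2L-2$ (first window) | $k+1$ | has not transmitted in this frame |
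| 2 | $2L+1,2L+3,\dots,4L-1$ (second window) | $k$ | has not transmitted after position $0$ |
| 2 | $4L,4L+2,\dots,6L-2$ (third window) | $k-2L+1$ | has not transmitted after position $2L-1$ |
| 3 | $0,G,\dots,(K-1)G$ | $1$ | is in this state |
| any | all other positions | $X$ | has AoI at least $X$ |

Informally, the types have the following roles.

- A type-1 frame makes a blocked sensor retry in slots of the same parity, so even and odd slots have separate backlogs.
- A type-2 frame normally produces one transmission of each parity. If its first request is blocked and then served later in the first window, its second transmission moves to the parity on which the blocking occurred. A congested parity therefore attracts more load.
- Type-3 frames carry almost no load, but they dominate the average AoI.
- Type-0 frames are idle. They make the load random.

**Lemma 2.** Let $\theta_0=1/(6L(2-3\varepsilon))$, and take $\omega$ and $\mathcal E$ from Lemma 1. The parameters $G,\zeta,X$ can be chosen so that:

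1. $|\eta(i,0)-a_i\theta_0|\le h_0/8$ for $i=1,2$, $\ \eta(\text{type }3)+\zeta\le h_0/8$, and $|r-\theta_0|\le h_0/2$;
2. $J_R\le\nu KG^2$ and $(1-\zeta)^{KG}\ge e/3$;
3. $X\ge(KG)^2>6L$ and $\big(1-\theta_0\zeta/(2Q)\big)^{(X-1)h_0/4}\le 1/(2e)$.

*Proof:* See Appendix B. ∎

## V. Multi-Sensor Synchronization

**Theorem 1.** For every integer $K\ge9$ there are a finite-state channel with positive transition probabilities, a power function, a budget, rational numbers $0<r<r'<1$ and a constant $c>0$ with the following properties. Let $N$ be sufficiently large, let the sensors be identical, and let $r\le M/N\le r'$. Then:

1. The LP has a unique solution, which is a deterministic threshold policy with rate $r$.
2. Under $\tilde\pi$ the network has a unique steady state. In this steady state, with probability at least $1-e^{-cN}$, one of two given consecutive slots has at most $M$ requests and the other has at least $(K+1)M$.
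3. $J(\tilde\pi)\ge\frac K{13}J^*$.

Both questions in Problem 1 therefore have a negative answer. The theorem covers $M=rN$, where the relaxed solution uses the bandwidth exactly. It also covers $M/N>r$, where no request is blocked near the relaxed equilibrium, so that a local analysis could not detect the failure.

We use the instance of Section IV with $r'=r+h_0/2$, so that $|\theta-\theta_0|\le h_0$. The rate $r$ is rational because $\mathbf P$ is.

### A. The Backlog Recursion

Define the normalized backlog and the blocking probability by

$$B(t)=\Big(\frac{D(t)}M-1\Big)^+,\qquad \beta(t)=\frac{B(t)}{1+B(t)}.$$

For a window that opens in slot $s$, put

$$\varphi(s)=\prod_{i=0}^{L-1}\beta(s+2i),\qquad \psi(s)=\beta(s)-\varphi(s).$$

Consider the sensors that request in the first slot of this window. Nominally, a fraction $\varphi(s)$ of them is blocked throughout the window, and a fraction $\psi(s)$ is blocked at first but served later.

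We now count the sensors that begin requesting in a window in slot $t$, in units of $\theta_0N$. The nominal contributions of the first, second and third windows are

$$1-\varepsilon,\qquad \varepsilon\big[1-\psi(t-2L-1)\big],\qquad \varepsilon\big[\psi(t-4L)+(1-\psi(t-4L))\varphi(t-2L+1)\big].$$

We therefore define

$$A(t)=1+\varepsilon\big[\psi(t-4L)+(1-\psi(t-4L))\varphi(t-2L+1)-\psi(t-2L-1)\big]+\kappa(t).\tag{2}$$

In the actual network $\kappa(t)=0$. In the proof we also consider a network with at most one *kick*, which forces a small and unlikely channel event. Among the sensors that start a frame of type $0$ or $1$ without a jump in the slot of the kick, the first $\lfloor40\delta\theta_0N\rfloor$ are all given type $1$. If there are fewer, all of them are. We set $\kappa(t)=20\delta$ in that slot. In all cases $1-\varepsilon\le A(t)\le1+2\varepsilon$.

Define the error $e(t)$ by

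$$\frac{D(t)}M=\bar d(t)+e(t),\qquad \bar d(t)=\sum_{j=0}^{L-1}A(t-2j)\prod_{i=1}^j\beta(t-2i).\tag{3}$$

We have $\bar d(t)=A(t)+\beta(t-2)\bar d(t-2)-A(t-2L)\varphi(t-2L)$ and $\beta(t)D(t)/M=B(t)$. This gives the exact recursion

$$B(t)=\big[B(t-2)+A(t)-1-A(t-2L)\varphi(t-2L)+e(t)-\beta(t-2)e(t-2)\big]^+.\tag{4}$$

**Lemma 3.** There are constants $T_0$ and $C_1$, independent of $N$, $M$ and the initial ages and channel states, such that:

1. In the actual network, $\Pr(|e(t)|>\varepsilon/400)\le C_1\exp(-NL^{-16}/2)$ for all $t\ge T_0$.
2. Let $\Pr'$ be the law of a network with at most one kick, in a slot $t_0\ge T_0$ chosen on the basis of earlier slots. For each fixed $T$,
$${\Pr}'\big(|e(t)|\le\sigma\text{ for all }T_0\le t\le T\big)\to1\quad\text{as }N\to\infty,$$
uniformly in $M$ and the initial state. Moreover, $\Pr(E)\ge e^{-\delta N}\Pr'(E)$ for every event $E$.

*Proof:* See Appendix C. ∎

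### B. Separation of Even and Odd Slots

**Definition 2.** Let $0<\gamma\le1/20$. The network is *$\gamma$-split at $t$* if there is $b\in[0,1/20]$ such that, in the slots $t-4L,\dots,t-1$, we have $\beta\le b$ on one parity and $\beta\ge b+\gamma$ on the other. We call these the *low* and the *high* parity. The network is *locked at $t$* if, in the same slots, $B=0$ on one parity and $B\ge K$ on the other.

The next two lemmas are deterministic consequences of (2)–(4).

**Lemma 4.** Let $\delta\le\gamma\le1/20$. Suppose the network is $\gamma$-split at $t$, $\kappa(t)=0$, and $|e|\le\varepsilon\gamma/20$ on $[t-4L,t]$. Then it is $\gamma$-split at $t+1$ with the same parities, and

$$\begin{aligned}B(t)&\le\big(B(t-2)-\varepsilon\gamma/2\big)^+&&\text{if $t$ has the low parity},\\ B(t)&\ge\min\{K,\ B(t-2)+\varepsilon\gamma/2\}&&\text{if $t$ has the high parity}.\end{aligned}$$

**Lemma 5.** There is a constant $T_1$, depending only on $K$ and $L$, and a rule that places at most one kick in $[T_0,T_0+T_1]$ on the basis of earlier slots, with the following property. If $|e|\le\sigma$ on $[T_0,T_0+T_1]$, then the network is locked at some time in this interval.

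*Proof of Lemmas 4 and 5:* See Appendix D. Intuitively, either the two backlogs differ and type-2 frames drive them apart, or they are so close that a very small kick separates them. ∎

### C. Proof of Theorem 1

Part 1 is Lemma 1.

*Steady state.* Fix $\lceil N/M\rceil$ sets of $M$ sensors that together cover the network. From any state, with probability bounded below, all channels move to $(1,0)$ and remain there while these sets are served in order. The resulting state does not depend on the initial one. By Doeblin's condition, the network has a unique stationary distribution and converges to it. From now on we work in steady state. By Fatou's lemma, $J(\tilde\pi)$ is at least the stationary mean AoI.

*Part 2.* Let $\mathcal L_t$ be the event that the network is locked at $t$. A locked network is $\frac1{20}$-split. By Lemma 4 it is still locked at $t+1$, unless $|e|>\varepsilon/400$ somewhere in $[t-4L,t]$. Stationarity and Lemma 3(1) give

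$$\Pr(\mathcal L_t^c\cap\mathcal L_{t+1})=\Pr(\mathcal L_t\cap\mathcal L_{t+1}^c)\le(4L+1)C_1e^{-NL^{-16}/2}.$$

Put $T=T_0+T_1$. By Lemmas 3(2) and 5, for large $N$ and any history before slot $1$, the network is locked at some time in $[T_0,T]$ with probability at least $e^{-\delta N}/2$. Therefore

$$\tfrac12e^{-\delta N}\Pr(\mathcal L_1^c)\le\sum_{t=1}^{T-1}\Pr(\mathcal L_t^c\cap\mathcal L_{t+1})\le T(4L+1)C_1e^{-NL^{-16}/2}.$$

Since $\delta=L^{-17}<L^{-16}/2$, the probability $\Pr(\mathcal L_1^c)$ is exponentially small in $N$. This proves Part 2.

*Part 3.* For $s\in\{0,1\}$, let $S_s$ be the set of sensors that are in state $(3,0)$ in slot $s$, make no jump in the rest of that frame, and are blocked at all $K$ positions with threshold $1$.

By Part 2, with probability tending to one the network is locked throughout $[0,KG+2]$. The high parity cannot change while the network stays locked. Since $G$ is even, for one value of $s$ we have $\beta\ge K/(K+1)$ at all $K$ positions. We apply (1) to the initial count, and to the jumps and selections in each of these finitely many slots. With probability tending to one,

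$$\frac{|S_0|+|S_1|}N\ge\nu(1-\zeta)^{KG}\Big(\frac K{K+1}\Big)^K-o(1)\ge\frac\nu3-o(1).$$

A sensor in $S_s$ either makes no transmission during its frame or reaches AoI $X\ge(KG)^2$. In both cases its AoI summed over the frame is at least $(KG)^2/2$. Complete frames of one sensor do not overlap, so stationarity gives

$$J(\tilde\pi)\ge\frac{\mathbb E[|S_0|+|S_1|]}{2N}\cdot\frac{(KG)^2}2\ge\frac{\nu K^2G^2}{12}-o(1)\ge\frac K{12}J_R-o(1).$$

Theorem 3 below, whose proof does not use this section, gives $J^*\le J_R+o(1)$. Since $J_R\ge1$ does not depend on $N$, Part 3 follows. ∎

## VI. When Truncation Is Safe

Let $k_n(t)$ be the number of blocked requests of sensor $n$ since its last transmission. Suppose that consecutive requests of a sensor are at most $X$ slots apart. Each request is served with conditional probability at least $\theta$, so a blocked request stays counted in $k_n$ for at most $X/\theta$ slots on average. Hence

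$$\limsup_{T\to\infty}\frac1{NT}\sum_{t\le T}\sum_n\mathbb Ek_n(t)\le\frac X\theta\,\limsup_{t\to\infty}\frac{\mathbb E(D(t)-M)^+}N.\tag{5}$$

### A. Channels without Memory

For identical sensors with monotone policies, the failure in Theorem 1 requires channel memory.

**Theorem 2.** Let the sensors be identical, let the channel states be i.i.d. over time, and fix $\theta$. Suppose all sensors use the same optimal LP solution, with $\xi_{x,q}$ nondecreasing in $x$. Then $J(\tilde\pi)\le J_R+O(1/\sqrt N)$, and the average power of each sensor under $\tilde\pi$ is at most $\mathcal E+O(1/\sqrt N)$.

*Proof:* See Appendix E. The main point is that truncation cannot increase the deficit of any age class relative to the relaxed equilibrium. ∎

### B. Truncation with a Virtual AoI

On Markov channels the feedback can be removed by the virtual-state idea of [9]. Each sensor keeps a *virtual AoI* $\hat x_n(t)$ and requests with probability $\xi^n_{\hat x_n(t),q_n(t)}$. The virtual AoI is reset to $1$ after every request, whether or not the request is served. Its initial value is drawn from the sensor's LP distribution, conditioned on the channel state. Requests are truncated as in Definition 1. We call this policy $\hat\pi$.

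**Theorem 3.** Let the sensors have arbitrary, possibly different, ergodic Markov channels and budgets. If the LP solution is supported on ages at most $X$, then $\hat\pi$ is feasible and

$$J(\hat\pi)\le J_R+\frac{X^2}{4\theta\sqrt N}.$$

*Proof:* The virtual processes are independent and stationary, with the LP distributions. Every transmission is a request, so the power budgets hold. The count $D(t)$ is a sum of independent indicators with mean at most $M$, so

$$\mathbb E(D(t)-M)^+\le\tfrac12\mathbb E|D(t)-\mathbb ED(t)|\le\sqrt N/4.$$

Induction on $t$ gives $x_n(t)\le\hat x_n(t)+Xk_n(t)$. The bound now follows from (5). ∎

## VII. Conclusions

Random truncation can synchronize sensors whose channels are independent. On finite-state Markov channels it has no constant approximation ratio, even for identical sensors and even as $N\to\infty$. The LP bound of [1] remains asymptotically attainable, because a virtual AoI prevents blocking from affecting later requests.

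Our channels are very large and are not time-reversible. We have not determined whether synchronization can occur on two-state or reversible channels, or on i.i.d. channels when the sensors have different budgets.

## Appendix A: Proof of Lemma 1

Let $X=\max_q\tau_q$. Put $\chi(j,q)=1,\ \tfrac12,\ 0$ when $j<\tau_q$, $j=\tau_q$, $j>\tau_q$, respectively. Set $\Delta(x,q)=1$ for $x\ge X$, and define backward in $x$

$$\Delta(x,q)=1+\chi(x+1,q)\,\mathbf P\Delta(x+1,q).$$

This identity holds for all $x\ge1$, and $\Delta\ge1$. Define

$$H(x,q)=\sum_{j=1}^x\mathbf P\Delta(j,q),\qquad \omega(q)=\sum_{j\ge1}\chi(j,q)\,\mathbf P\Delta(j,q)>0.$$

Then $H(x,q)<\omega(q)$ for $x<\tau_q$, and $H(x,q)>\omega(q)$ for $x\ge\tau_q$. Let

$$V(x,q)=x+\min\{H(x,q),\omega(q)\}=x+\sum_{j\le x}\chi(j,q)\,\mathbf P\Delta(j,q).$$

We have $V(x+1,q)-V(x,q)=\Delta(x,q)$, and so $H(x,q)=\mathbf PV(x+1,q)-\mathbf PV(1,q)$. Thus

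$$V(x,q)+\mathbf PV(1,q)=\min\big\{x+\mathbf PV(x+1,q),\ \ x+\omega(q)+\mathbf PV(1,q)\big\},\tag{6}$$

and only the threshold action attains the minimum.

We average (6) over any stationary state–action distribution $(\mu,y)$. The means of $V$ at the current and the next state cancel. The channel marginal is the stationary distribution $\eta$ of $\mathbf P$. Hence

$$\sum_{x,q}x\mu_{x,q}+\sum_{x,q}\omega(q)y_{x,q}\ge\sum_q\eta(q)\,\mathbf PV(1,q),$$

with equality exactly when only threshold actions are used. The threshold policy has a unique stationary distribution, since every state $(1,q)$ can be reached from every state.

Let $\mathcal E$ be the average power of the threshold policy. Any other distribution with power at most $\mathcal E$ then has strictly larger AoI. The rate constraint holds because $r\le\theta$, so the LP solution is unique.

Finally, the channel can remain in a state with threshold $X$ and then move to any state. Hence $\mu_{x,q}>0$ for all $q$ and all $x\le X$, which gives $\xi_{x,q}=\mathbb 1\{x\ge\tau_q\}$. ∎

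## Appendix B: Proof of Lemma 2

First take $\zeta=0$, for which the channel is still irreducible. As $G\to\infty$, the mean frame length tends to $6L$. Therefore $\eta(i,k)\to a_i\theta_0$ for $i\le2$, $\eta(\text{type }3)\to0$, and $\nu\sim G^{-3/2}/(6L)$.

Without truncation, the AoI is at most the time since the last visit to a state with threshold $1$. A gap between such visits has length at most $G+6L\Gamma$ if it starts in a type-3 frame, and length $6L+6L\Gamma$ otherwise. Here $\Gamma$ counts the consecutive type-0 frames that follow, and $\Pr(\Gamma\ge j)\le2^{-j}$. For fixed $K$ and $L$, the stationary mean of the time since the last visit is thus at most

$$\nu K\big(G^2/2+O(G)\big)+O(1)=(1+o(1))\,\nu KG^2/2,$$

because $\nu G^2\to\infty$. For fixed $G$, this mean and $\eta$ are continuous at $\zeta=0$, and neither depends on $X$. Taking $G$ large and then $\zeta$ small gives item 2 and the first two claims of item 1.

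Call a sensor *exceptional* in a slot if it is in a type-3 state, has just jumped, or has AoI at least $X$. Without truncation, the last event has probability at most $(1-\zeta/Q)^{X-1}$. The probability of being exceptional therefore tends to zero as $X\to\infty$, then $\zeta\to0$, and then $G\to\infty$.

An untruncated sensor that has not been exceptional in the last $6L$ slots transmits exactly in the states $(1,0)$, $(2,0)$ and $(2,2L+1)$. Hence $r\to(a_1+2a_2)\theta_0=\theta_0$ in the same limit, which completes item 1. Item 3 holds for all large $G$ and $X$. ∎

## Appendix C: Proof of Lemma 3

*Typical slots.* For $i\in\{1,2\}$ and $s\le t<s+6L$, the *cohort* $(s,i)$ in slot $t$ consists of the sensors that were in state $(i,0)$ in slot $s$ and were not exceptional in $[s,t]$. We divide each cohort into at most $6L+1$ *groups*, according to the position of the last transmission in the frame, if any. All members of a group make the same request decision.

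For $h_0\le h\le1$, call slot $t$ *$h$-typical* if:

- (a) at most $hN$ sensors are exceptional;
- (b) the numbers of sensors in states $(1,0)$ and $(2,0)$ are within $hN$ of $(a_1+\kappa(t))\theta_0N$ and $a_2\theta_0N$, respectively;
- (c) in each requesting group, the number of blocked sensors is within $hN$ of $\beta(t)$ times the size of the group.

Suppose all slots in $[t-6L,t]$ are $h$-typical. In each slot, the vector of group sizes of a cohort is multiplied by a stochastic matrix determined by the position and the current value of $\beta$, up to an $\ell^1$ error of $O(L)hN$. Stochastic matrices do not increase $\ell^1$ distances. Each cohort therefore stays within $O(L^2)hN$ of its nominal evolution.

The nominal requests of the $O(L)$ cohorts sum to $\theta_0N\bar d(t)$, by the count leading to (2) and (3). Any other request comes from one of the $O(L)hN$ sensors that were recently exceptional. Hence $|D(t)-\theta_0N\bar d(t)|=O(L^3)hN$. Since $\bar d(t)\le2L$, $|\theta-\theta_0|\le h$ and $\theta\ge\theta_0/2\ge1/(24L)$, we obtain

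$$|e(t)|\le CL^4h\tag{7}$$

for an absolute constant $C$. For large $L$, this is at most $\varepsilon/400$ when $h=L^{-8}$, and at most $\sigma$ when $h=h_0$.

*Part 1.* After a number of slots that does not depend on $N$, the law of each channel is within $h_0/8$ of $\eta$ in total variation, whatever its initial state. By Lemma 2(1) and (1), the following hold except with probability $O(e^{-h^2N/2})$: condition (b) is satisfied, and at most $3hN/4$ sensors are in a type-3 state or have just jumped. Condition (c) follows from (1), applied to each of the $O(L^2)$ groups given everything before the selection.

It remains to count the sensors with AoI at least $X$. In each slot, each sensor independently jumps to $(1,0)$ with probability $\zeta/Q$, and then it requests. Any $j$ given requests are all blocked with probability at most $(1-\theta)^j$. So, given the past, no member of a fixed set $S$ transmits in a slot with probability at most $(1-\theta\zeta/Q)^{|S|}$. We apply this to $X-1$ consecutive slots and take a union bound over the sets $S$. By Lemma 2(3),

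$$\Pr\big(\text{at least }h_0N/4\text{ sensors have AoI}\ge X\big)\le2^N(2e)^{-N}=e^{-N}.\tag{8}$$

Thus, for a suitable $T_0$, each slot $t\ge T_0-6L$ is $h$-typical except with probability $O(L^2e^{-h^2N/2})$. Taking $h=L^{-8}$ in (7) proves Part 1.

*Part 2.* Let $m=\lfloor40\delta\theta_0N\rfloor\le\delta N$. Condition on the past and on the set of sensors that start a frame of type $0$ or $1$ without a jump in slot $t_0$. Their types are independent fair coin flips, because $a_0=a_1$. The kick prescribes at most $m$ of these flips, so $\Pr(E)\ge2^{-m}\Pr'(E)\ge e^{-\delta N}\Pr'(E)$.

Frames of types $0$ and $1$ have the same length. The kicked channels can therefore be obtained from ordinary channels by relabeling these frames and changing nothing else. With probability tending to one, the ordinary counts in (b) are within $h_0N/2$ of $a_i\theta_0N$ throughout $[T_0-6L,T]$, at least $m$ sensors are available for the kick, and $m/2+o(N)$ frames change their label. Condition (b) then holds with $h=h_0$ for the kicked channels.

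Relabeling does not affect jumps or type-3 states, and the proofs of (c) and (8) apply unchanged. So all slots in $[T_0-6L,T]$ are $h_0$-typical with probability tending to one. Now (7) proves Part 2. ∎

## Appendix D: Proof of Lemmas 4 and 5

### Preliminary bounds

The following facts hold within any interval on which $|e|\le\varepsilon$.

**(F1)** By (3), $D(t)/M\le L(1+2\varepsilon)+\varepsilon\le L+1$. Hence $B\le L$ and $\varphi\le(L/(L+1))^L\le0.4$.

**(F2)** By (4), $B(t)\le B(t-2)+4\varepsilon$.

**(F3)** Each product in (3) is at least $\varphi(t-2L)$, so

$$L(1-\varepsilon)\varphi(t-2L)\le\bar d(t)\le1+B(t)+\varepsilon.$$

By (4), $B(t-2)\le B(t)+3\varepsilon+(1+2\varepsilon)\varphi(t-2L)$. Together these give

$$1+B(t-2)\le(1+2/L)(1+B(t)).$$

**(F4)** By (F2) and (F3), $1+B(s)\le e^{|s-t|/L}(1+B(t))$ when $s$ and $t$ have the same parity. Suppose $B(t)\le K+1$. Then $\beta\le1-1/(e^4(K+2))$ in all slots of that parity within distance $4L$ of $t$. Hence $\varphi\le\ell$ for every window consisting of such slots.

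**(F5)** We have

$$\psi(s)-\varphi(s+2)=\beta(s)-\varphi(s)-\varphi(s+2)\ge\min\{\beta(s),1/10\}-2\ell.$$

If $B(s)\le K+1$, this follows from (F4). Otherwise $\beta(s)>0.9$, and it follows from (F1).

### Proof of Lemma 4

The slot $t-4L$ has the parity of $t$, and the slot $t-2L-1$ has the opposite parity. Note also that $b+\gamma\le1/10$ and $\ell\le\varepsilon\gamma/20$.

Let $t$ have the low parity. By (2) and (F5) with $s=t-2L-1$,

$$A(t)-1\le\varepsilon\big[b-(b+\gamma)+2\ell\big].$$

The two error terms in (4) total at most $\varepsilon\gamma/10$, and the term containing $\varphi$ is nonpositive. Hence $B(t)\le(B(t-2)-\varepsilon\gamma/2)^+$.

Let $t$ have the high parity. By (2) and (F5) with $s=t-4L$,

$$A(t)-1\ge\varepsilon\big[(b+\gamma)-2\ell-b\big].$$

If $B(t-2)\le K+1$, then $A(t-2L)\varphi(t-2L)\le2\ell$ by (F4), and (4) gives $B(t)\ge B(t-2)+\varepsilon\gamma/2$. If $B(t-2)>K+1$, then (F3) gives $B(t)\ge K$, since $L\ge2K+2$.

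In every case, the split persists with the same $b$. ∎

### Proof of Lemma 5

It suffices to reach, in bounded time, a $\delta$-split at some $t\ge T_0+4L$, with no kick in slot $t$ or later. Indeed $\sigma\le\varepsilon\delta/20$, so Lemma 4 then applies repeatedly and locks the network within $4K/(\varepsilon\delta)+4L+2$ further slots.

*Step 1: one backlog becomes small.* Suppose $B>1/100$ in the first $4L+n$ slots starting at $T_0$. We sum (4) over the last $n$ of these slots, where the positive part can be dropped.

- The $\psi$ terms of (2) telescope and contribute at most $2\varepsilon L$.
- The $\varphi$ terms of (2) and (4) contribute at most $\varepsilon-(1-2\varepsilon)\sum_t\varphi(t-2L)$, and each $\varphi(t-2L)$ is at least $101^{-L}$.
- The errors contribute at most $2\sigma n=101^{-L}n/4$.

By (F1), the sum of the differences $B(t)-B(t-2)$ is at least $-2L$. Thus $-2L\le1-101^{-L}n/2$, which bounds $n$. So there is a first slot $t_1\ge T_0$ with $B(t_1)\le1/100$, and $t_1-T_0$ is bounded in terms of $L$.

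Put $t_2=t_1+4L+2$ and $t_0=t_2+4L^2$. The rule is to kick in slot $t_0$, unless the network has been $\delta$-split at some time in $[t_2,t_0]$.

By (F2) and $\varepsilon=L^{-3}$, we have $B\le1/50$ on the parity of $t_1$ throughout $[t_1,t_0+4L]$. Suppose $B(s)>1$ for some $s\in[t_2-2,t_0+4L]$. By (F2), $B\ge1/2$ on the parity of $s$ in the preceding $4L$ slots. The network is then $\delta$-split at $s+1$, and we are done. We may therefore assume that $B\le1$ on $[t_2-2,t_0+4L]$.

*Step 2: the two parities separate or become very close.* Let $w(t)$ be the maximum minus the minimum of $\beta$ over $[t-4L,t-1]$. Consider a slot $t\in[t_2,t_0+4L]$ without a kick. By (F4), all values of $\varphi$ that enter (2) and (4) directly or through $\psi$ are at most $\ell$. Therefore

$$|\beta(t)-\beta(t-2)|\le|B(t)-B(t-2)|\le\varepsilon w(t)+6\ell.\tag{9}$$

In particular, $w(t+1)\le(1+\varepsilon)w(t)+6\ell$.

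Consider a block $[t,t+4L-1]$ of such slots. Throughout the block, $w\le2w(t)+48L\ell$. By (9), the values of $\beta$ on each parity, including the last value before the block, lie in an interval of length

$$v(t)=4\varepsilon Lw(t)+14L\ell.\tag{10}$$

If $w(t+4L)\ge2v(t)+\delta$, the values on the two parities are separated by at least $\delta$. The lower values are at most $1/50$, so the network is $\delta$-split at $t+4L$. Otherwise,

$$w(t+4L)<2v(t)+\delta\le w(t)/2+2\delta.$$

We apply this to the $L$ blocks between $t_2$ and $t_0$. Either a split occurs and we are done, or $w(t_0)\le2^{-L}+4\delta\le5\delta$.

*Step 3: the kick separates the parities.* In the remaining case, (4) shows that $B(t_0)-B(t_0-2)$ lies in $[19\delta,21\delta]$. Both backlogs are below $1/25$, where the derivative of $B/(1+B)$ lies in $[0.9,1]$. Hence $\beta(t_0)-\beta(t_0-2)\in[17\delta,21\delta]$, and so

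$$\beta(t_0)-\beta(t_0-1)\ge12\delta,\qquad w(t_0+1)\le26\delta.$$

By (10), $v(t_0+1)\le\delta$. Each parity thus moves by at most $\delta$ during the next $4L$ slots, and the network is $\delta$-split at $t_0+4L+1$. ∎

## Appendix E: Proof of Theorem 2

Let $\eta$ be the channel distribution. A sensor with AoI $x$ requests with probability $\lambda(x)=\sum_q\eta(q)\xi_{x,q}$, independently of the past and of the other sensors. Let $X$ be the least $x$ with $\lambda(x)=1$. The relaxed rate satisfies $r\le\theta<1$, so $X\ge2$.

*Case 1: $\lambda(X-1)=0$.* Sensors request exactly when $x\ge X$, and $r=1/X$, so $N\le MX$. The number $U(t)$ of sensors served is deterministic. For $t>X$,

$$D(t)=N-\sum_{j=1}^{X-1}U(t-j)\ge U(t-X).$$

Hence $U(t)=\min\{M,D(t)\}\ge U(t-X)$, and $U$ is eventually periodic with period $X$. The number of blocked requests, $N-\sum_{j=0}^{X-1}U(t-j)$, is then constant. If it were positive, we would have $U\equiv M$ and $N>MX$. So blocking stops after a finite time, and the AoI and power equal their relaxed values.

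*Case 2: $\lambda(X-1)>0$.* Let $\mathbf R$ be the chain on $\{1,\dots,X\}$ that moves from $x$ to $1$ with probability $\lambda(x)$, and to $x+1$ otherwise. It is irreducible and has cycles of lengths $X-1$ and $X$. So for some $T$, all entries of $\mathbf R^T$ are at least some $\alpha>0$. Its stationary distribution $z^*$ satisfies $z^*(1)=r$.

We merge all ages $x\ge X$ into one class. For a distribution $z$ on these classes, let $\Phi(z)$ be the distribution one slot later when each class $x$ has the mass

$$z(x)\lambda(x)\min\Big\{1,\ \frac{\theta}{\sum_jz(j)\lambda(j)}\Big\}$$

served. Then

$$\Phi(z)(x)\ge(z\mathbf R)(x)\ \text{ for }x\ge2,\qquad \Phi(z)(1)=\min\{\theta,(z\mathbf R)(1)\}.$$

Since $z^*=z^*\mathbf R$ and $z^*(1)\le\theta$, we obtain the coordinatewise inequality

$$(z^*-\Phi(z))^+\le(z^*-z)^+\mathbf R.$$

Iterating gives $(z^*-\Phi^T(z))^+\le(z^*-z)^+\mathbf R^T$. The left side vanishes in some coordinate, because both distributions have total mass one. Every coordinate of the right side is at least $\alpha\|(z^*-z)^+\|_1$. Summing over the coordinates, and using $\|z-z^*\|_1=2\|(z^*-z)^+\|_1$, we get

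$$\|\Phi^T(z)-z^*\|_1\le(1-\alpha)\|z-z^*\|_1.\tag{11}$$

Let $z_t$ be the empirical distribution of $\min\{x_n(t),X\}$. The map $v\mapsto v\min\{1,\theta/\|v\|_1\}$ is Lipschitz, and hence so is $\Phi$. In each class the number of requests is binomial, and given the requests the number served is hypergeometric. Therefore $\mathbb E\|z_{t+1}-\Phi(z_t)\|_1=O(1/\sqrt N)$. With (11), this gives

$$\mathbb E\|z_{t+T}-z^*\|_1\le(1-\alpha)\,\mathbb E\|z_t-z^*\|_1+O(1/\sqrt N).$$

It follows that $\limsup_t\mathbb E\|z_t-z^*\|_1=O(1/\sqrt N)$. Since $r\le\theta$, we also have $\limsup_t\mathbb E(D(t)-M)^+/N=O(1/\sqrt N)$.

The AoI bound now follows from (5) and $x_n(t)\le\min\{x_n(t),X\}+k_n(t)$. By symmetry, the expected power of each sensor in slot $t$ is at most $\sum_{x,q}\mathbb E[z_t(x)]\,\eta(q)\xi_{x,q}\omega(q)$. In the long run this is at most $\mathcal E+O(1/\sqrt N)$. ∎
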